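# A short proof of asymptotic normality for weighted empirical minimum distance estimators in linear errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geng and Koul (2022) obtained a uniform quadratic expansion of a weighted empirical distance, and the asymptotic normality of its minimizer, in the linear errors-in-variables model with symmetric errors and known distributions of the covariate and the measurement error. We give a short, self-contained proof of this theorem. The underlying process is a monotone vector field in the parameter. This property gives both the uniformity of the expansion and the root-$n$ consistency, so only second moment calculations at fixed parameter values remain. We use a subset of the original assumptions, together with a condition on the version of the error density. The original proof uses that condition tacitly, and an example shows that it cannot be omitted. It holds automatically if the integrating measure is absolutely continuous or the error density is bounded and continuous.

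*Keywords:* Analog of Hodges-Lehmann estimator, monotone vector field, uniform quadraticity.

## 1. Introduction

Koul (1979, 1985) studied minimum distance (m.d.) estimators of regression parameters that minimize the integrated square of a weighted residual empirical process. Their theory is set out in Chapter 5 of Koul (2002). Geng and Koul (2022), henceforth GK, carried these estimators over to the linear errors-in-variables (EIVs) model. Their main result, Theorem 2.1, says that the distance is asymptotically uniformly locally quadratic and that its minimizer is asymptotically normal.

The proof in GK follows Koul (2002), as does the related work of Kim (2017, 2023). The process is written as five terms, whose square has ten cross products. The weights are split into coordinates and then into positive and negative parts, and the oscillation of each part is bracketed under a separate assumption. For the passage from the distance to its minimizer, the reader is referred to Koul's book.

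Convex criteria allow shorter arguments, because pointwise convergence of convex functions and of their gradients is locally uniform. See Rockafellar (1970), Andersen and Gill (1982), Pollard (1991), Bai, Rao and Wu (1992), Niemiro (1992), and Hjort and Pollard (1993). Brown (1985) and Ritov (1987) used monotonicity of random vector fields for linearization and tightness.

The distance of GK is not convex in general. However, at each value of the integration variable, the process inside it is a monotone vector field. We express the principle just described as an explicit inequality on a finite set of parameter values (Lemma A.1). The set does not depend on the integration variable, so the inequality can be integrated, even against an infinite measure. This replaces the decomposition, the splitting and the bracketing. We claim no novelty for the principle itself, nor for obtaining root-$n$ consistency from monotonicity along rays, an idea found in Lemma 5.5.4 of Koul (2002). No result from these works is used in the proofs.

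Section 2 states and proves the theorem, with one linearization step deferred to the Appendix. It also explains why a condition on the version of the error density must be added to the printed assumptions. Section 3 shows that the same proof works under weaker moment conditions for finite integrating measures and for Lebesgue measure. The extensions to validation data in Section 3 of GK are not treated here.

## 2. M.D. estimators in the linear EIVs model

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. A label such as GK(2.14) refers to an equation of GK. The model is

$$
Y=X'\theta+\varepsilon,\qquad Z=X+U,\qquad \theta\in\mathbb R^p, \tag{2.1}
$$

where $X,U,\varepsilon$ are independent, $EU=0$ and $E|X|^2+E|U|^2<\infty$. The data $(Y_i,Z_i)$, $1\le i\le n$, are independent copies of $(Y,Z)$. The function $h(z):=E(X|Z=z)$ is known. We abbreviate $h(Z)$ to $h$ and $h(Z_i)$ to $h_i$, and note that $E|h|^2<\infty$.

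As in GK, $\varepsilon$ has distribution function $F$ with an even density $f$, and the conditional law $H_z$ of $U-E(U|Z)$, given $Z=z$, is symmetric about the origin. The conditional distribution function and density of $\zeta:=Y-\theta'h$, given $Z=z$, are then

$$
K_z(x)=\int F(x+\theta'v)\,dH_z(v),\qquad \kappa_z(x)=\int f(x+\theta'v)\,dH_z(v),
$$

and they satisfy

$$
K_z(-x)=1-K_z(x),\qquad \kappa_z(-x)=\kappa_z(x). \tag{2.2}
$$

Let $G$ be a measure on $\mathbb R$ that is symmetric about zero and finite on bounded sets. Write $\|a\|_G^2:=\int|a(x)|^2dG(x)$, and define

$$
V(x,t):=n^{-1/2}\sum_{i=1}^n h_i\big[I(Y_i-t'h_i\le x)-I(-Y_i+t'h_i<x)\big],\qquad M(t):=\|V(\cdot,t)\|_G^2 .
$$

The m.d. estimator $\widetilde\theta$ is a minimizer of $M$. More generally, we allow any estimator with $M(\widetilde\theta)\le\inf_tM(t)+o_p(1)$.

Let $Q$ be the law of $Z$, and put

$$
\Gamma(x):=E\big(hh'\kappa_Z(x)\big),\qquad \mathcal G:=\int\Gamma(x)^2\,dG(x).
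$$

We make the following assumptions.

$$
A:=\int_0^\infty E\big(|h|^2(1-K_Z(x))\big)\,dG(x)<\infty. \tag{2.3}
$$

$$
\lim_{u\to0}\int E\big(|h|^j\kappa_Z(x+u|h|)\big)\,dG(x)=\int E\big(|h|^j\kappa_Z(x)\big)\,dG(x)<\infty,\quad j=2,3. \tag{2.4}
$$

$$
\lim_{u\to0}\int E\big(|h|^4\kappa_Z^2(x+u|h|)\big)\,dG(x)=\int E\big(|h|^4\kappa_Z^2(x)\big)\,dG(x)<\infty. \tag{2.5}
$$

$$
\mathcal G\text{ is positive definite.} \tag{2.6}
$$

By (2.5) and Jensen's inequality, $\|\Gamma\|_G<\infty$. For $G$-almost every $x$, the matrix $\Gamma(x)$ is therefore finite. It is symmetric, nonnegative definite and even in $x$.

Since $G$ may charge sets of Lebesgue measure zero, the version of the density matters. We assume that **at least one** of the following holds.

$$
K_z\text{ is differentiable at }x\text{ with derivative }\kappa_z(x),\text{ for }(Q\times G)\text{-almost all }(z,x). \tag{2.7a}
$$

$$
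\lim_{\tau\downarrow0}\frac1\tau\int_{-\tau}^{\tau}\!\int E\Big(|h|^2\big[\kappa_Z(x+u|h|)-\kappa_Z(x)\big]^2\Big)\,dG(x)\,du=0. \tag{2.7b}
$$

**Remark 2.1.** Assumption (2.3) is GK(2.10). Assumptions (2.4) and (2.5) are GK(2.14) with $s=0$, and (2.6) is the first half of GK(2.16). We do not need GK(2.13), the second half of GK(2.16), or the bracketing assumption GK(2.17).

Condition (2.7b) is what GK use in their display (4.9), where it is attributed to GK(2.14). Our theorem therefore covers every situation covered by their argument. Example 2.1 below shows that, with neither (2.7a) nor (2.7b), the printed statement can fail.

Condition (2.7a) holds if $G$ is absolutely continuous, by the Lebesgue differentiation theorem. It also holds if $f$ is bounded and continuous, because every $\kappa_z$ is then continuous. These two cases include all those discussed in Remark 2.1 of GK.

We use the smoothness assumptions through the next lemma, which is proved in the Appendix. For $t\ne0$, let

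$$
\Delta_t(x):=K_Z(x+t'h)-K_Z(x),\qquad q_t(x):=|h|\,\big|\Delta_t(x)-\kappa_Z(x)\,t'h\big|\big/|t|.
$$

**Lemma 2.1.** *Under (2.4), (2.5) and either (2.7a) or (2.7b), as $t\to0$,*

$$
\int E\big(|h|^2|\Delta_t(x)|\big)\,dG(x)\to0,\qquad \|Eq_t\|_G\to0. \tag{2.8}
$$

Now put $\zeta_i:=Y_i-\theta'h_i$ and $V_n(x,s):=V(x,\theta+n^{-1/2}s)$, so that

$$
V_n(x,s)=n^{-1/2}\sum_{i=1}^n h_i\big[I(\zeta_i\le x+n^{-1/2}s'h_i)+I(\zeta_i\le -x+n^{-1/2}s'h_i)-1\big].
$$

The $i$th summand is $h_i$ times a nondecreasing function of $s'h_i$. Hence, for every sample and every $x$,

$$
(a-s)'\big(V_n(x,a)-V_n(x,s)\big)\ge0,\qquad a,s\in\mathbb R^p. \tag{2.9}
$$

Let $\eta(x):=I(\zeta\le x)-I(-\zeta<x)$. By (2.2), $E(\eta(x)|Z)=0$ and $E(\eta^2(x)|Z)=2(1-K_Z(|x|))$. Thus $V_n(x,0)$ is a normalized sum of centered independent copies of $h\eta(x)$, and for every $n$,

$$
EM(\theta)=E\|h\eta\|_G^2\le 4A+G(\{0\})E|h|^2<\infty. \tag{2.10}
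$$

Finally, define

$$
\begin{aligned}
T_n&:=\int\Gamma(x)V_n(x,0)\,dG(x),\qquad L:=\int\Gamma(x)h\,\eta(x)\,dG(x),\qquad \Sigma:=ELL',\\
\widetilde M(s)&:=\|V_n(\cdot,0)+2\Gamma s\|_G^2=M(\theta)+4T_n's+4s'\mathcal Gs,\qquad \widetilde s:=-\tfrac12\mathcal G^{-1}T_n .
\end{aligned}
$$

By (2.2), $T_n$, $\widetilde M$ and $\widetilde s$ are the quantities in GK(2.24). Remark 2.2 identifies $\Sigma$ with GK(2.28). Statements about suprema may be read in outer probability.

**Theorem 2.1.** *In the model above, assume (2.3)–(2.6) and either (2.7a) or (2.7b). Then*

$$
\sup_{|s|\le b}\big|M(\theta+n^{-1/2}s)-\widetilde M(s)\big|\to_p0,\qquad 0<b<\infty, \tag{2.11}
$$

$$
\text{(a)}\ \ n^{1/2}(\widetilde\theta-\theta)-\widetilde s\to_p0,\qquad
\text{(b)}\ \ n^{1/2}(\widetilde\theta-\theta)\to_D\mathcal N_p\big(0,4^{-1}\mathcal G^{-1}\Sigma\mathcal G^{-1}\big). \tag{2.12}
$$

**Proof.** Let $r_n(x,s):=V_n(x,s)-V_n(x,0)-2\Gamma(x)s$. In the Appendix we deduce from (2.8) and (2.9) that

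$$
R_n(b):=\sup_{|s|\le b}\|r_n(\cdot,s)\|_G\to_p0,\qquad 0<b<\infty. \tag{2.13}
$$

*Quadraticity.* For $|s|\le b$, the square roots of $M(\theta+n^{-1/2}s)$ and $\widetilde M(s)$ differ by at most $R_n(b)$. Also $\widetilde M(s)^{1/2}\le M(\theta)^{1/2}+2b\|\Gamma\|_G=O_p(1)$. This proves (2.11).

*Root-$n$ consistency.* The number $c:=\min_{|e|=1}\|e'\Gamma e\|_G$ is positive. Indeed, the minimum is attained by continuity. If $e'\Gamma e=0$ $G$-almost everywhere, then nonnegative definiteness gives $\Gamma e=0$ $G$-almost everywhere, contrary to (2.6).

Let $|s|>b$ and $e=s/|s|$. By (2.9), $e'V_n(x,be)\le e'V_n(x,s)$, so

$$
0\le 2b\,e'\Gamma(x)e\le|V_n(x,s)|+|V_n(x,0)|+|r_n(x,be)|.
$$

Taking norms gives

$$
2bc\le M(\theta+n^{-1/2}s)^{1/2}+M(\theta)^{1/2}+R_n(b).
$$

Put $\widehat s:=n^{1/2}(\widetilde\theta-\theta)$. Since $M(\widetilde\theta)\le M(\theta)+o_p(1)$, on the event $|\widehat s|>b$ we have $2bc\le2M(\theta)^{1/2}+o_p(1)$. By Markov's inequality and (2.10),

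$$
\limsup_nP(|\widehat s|>b)\le 4E\|h\eta\|_G^2/(bc)^2 .
$$

Hence $\widehat s=O_p(1)$.

*The limit.* We have $|L|\le\|\Gamma\|_G\|h\eta\|_G$, so $E|L|^2<\infty$, and $EL=0$ by Fubini's theorem. As $T_n$ is a normalized sum of independent copies of $L$, the central limit theorem gives $T_n\to_D\mathcal N_p(0,\Sigma)$. In particular $\widetilde s=O_p(1)$. We may therefore apply (2.11) at both $\widehat s$ and $\widetilde s$:

$$
4(\widehat s-\widetilde s)'\mathcal G(\widehat s-\widetilde s)=\widetilde M(\widehat s)-\widetilde M(\widetilde s)=M(\widetilde\theta)-M(\theta+n^{-1/2}\widetilde s)+o_p(1)\le o_p(1).
$$

By (2.6) this proves (2.12)(a), and (2.12)(b) follows. □

**Remark 2.2.** Following GK, let $\mu(z):=h(z)h(z)'$, $\psi_z(y):=\int_{(-\infty,y]}\kappa_z\,dG$ and $\varphi_z(y):=\psi_z(-y)-\psi_z(y)$. Almost surely $\zeta$ is not an atom of $G$. In that case $\int\eta\,\kappa_z\,dG=\varphi_z(\zeta)$ whenever $\psi_z(\infty)<\infty$. Moreover,

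$$
\int|\mu(z)|\,\psi_z(\infty)\,dQ(z)=\int E\big(|h|^2\kappa_Z(x)\big)\,dG(x)<\infty
$$

by (2.4). Fubini's theorem now gives $L=\int\mu(z)h\,\varphi_z(\zeta)\,dQ(z)$ and

$$
\Sigma=\iint\mu(z)\,E\big(\mu(Z)\varphi_z(\zeta)\varphi_v(\zeta)\big)\,\mu(v)\,dQ(z)\,dQ(v).
$$

Since $E(\varphi_z(\zeta)|Z)=0$, this is GK(2.28).

**Example 2.1.** Take $p=1$, $X\equiv1$, $U\equiv0$ and $F=\Phi$, the standard normal distribution function. Then $h=1$ and $\Gamma=\kappa_z=f$. Let $G$ put unit mass at each of $\pm1,\pm2$. Let $f$ equal $\Phi'$, except that $f(\pm1)=\Phi'(2)$ and $f(\pm2)=\Phi'(1)$.

The exchange leaves $\int f\,dG$ and $\int f^2dG$ unchanged, so GK(2.13), GK(2.14) and GK(2.16) hold. GK(2.17) holds because $\Phi$ is Lipschitz, and GK(2.9)–(2.12) are immediate.

Theorem 2.1 applies to the version $\Phi'$. The two versions have the same $M$ and $\mathcal G$, but their statistics $T_n$ differ by

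$$
2\big(\Phi'(1)-\Phi'(2)\big)\big(V(1,\theta)-V(2,\theta)\big).
$$

This has a nondegenerate normal limit, because $P(1<|\varepsilon|\le2)>0$. Thus (2.11) and (2.12)(a) fail for the version $f$.

## 3. M.D. estimation under weaker moment conditions

The sufficient conditions in Remark 2.1 of GK include $E|h|^4<\infty$. For the analog of the Hodges-Lehmann estimator they also include $E\varepsilon^2<\infty$. The proof above needs less.

**Corollary 3.1.** *In the model of Section 2, assume (2.6). Then (2.11) and (2.12) hold in each of the following cases.*

*(i) $G$ is finite, and $f$ is bounded and continuous.*

*(ii) $G$ is Lebesgue measure, $\int f^2<\infty$, $E|h|^3<\infty$ and $E(|h|^2|\zeta|)<\infty$.*

**Proof.** Apart from (2.6), the proof of Theorem 2.1 uses only (2.3), (2.8) and $\|\Gamma\|_G<\infty$.

In case (i), $A<\infty$ and $|\Gamma|\le\|f\|_\infty E|h|^2$. As $t\to0$, both $|h|^2|\Delta_t|$ and $q_t$ tend to zero pointwise. They are bounded by $|h|^2$ and $2\|f\|_\infty|h|^2$, respectively, so (2.8) follows by dominated convergence.

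In case (ii), $A=E(|h|^2|\zeta|)/2$. Also $\int|\Delta_t(x)|\,dx=|t'h|$, which gives the first limit in (2.8). Put $\omega(\tau):=\sup_{|v|\le\tau}\|f(\cdot+v)-f\|_G$. This function is bounded, and it tends to zero with $\tau$. Each $\kappa_z$ is a mixture of translates of $f$, so Minkowski's inequality and dominated convergence give

$$
\|\Gamma\|_G\le\|f\|_G\,E|h|^2,\qquad \|Eq_t\|_G\le E\big(|h|^2\omega(|t|\,|h|)\big)\to0. \qquad\square
$$

## Appendix

The uniformity in (2.13) comes from the following deterministic inequality.

**Lemma A.1.** *Let $m:\mathbb R^p\to\mathbb R^p$ satisfy $(a-s)'(m(a)-m(s))\ge0$ for all $a,s$. Let $B$ be a $p\times p$ matrix, and put $r(s):=m(s)-m(0)-Bs$. Let $b,\delta>0$, and let $S$ be a finite set such that every point of norm at most $b+2\delta$ is within $\delta$ of $S$. Then*

$$
\sup_{|s|\le b}|r(s)|\le3\max_{a\in S}|r(a)|+9\delta|B|.
$$

**Proof.** Fix $|s|\le b$ and write $r(s)=|r(s)|e$ with $|e|=1$. Choose $a\in S$ within $\delta$ of $s+2\delta e$, and put $d:=a-s$. Then $d'e\ge\delta$ and $|d|\le3\delta$. Since $d'(m(a)-m(s))\ge0$,

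$$
\delta|r(s)|\le d'r(s)\le d'r(a)+d'Bd\le3\delta|r(a)|+9\delta^2|B|. \qquad\square
$$

**Proof of (2.13).** First fix $s\ne0$, put $t=n^{-1/2}s$, and let

$$
w_n(x):=n^{-1/2}\sum_{i=1}^nh_i\big[I(\zeta_i\le x+t'h_i)-I(\zeta_i\le x)\big]-\Gamma(x)s .
$$

The summands are independent and identically distributed, with mean $E(h\Delta_t(x))$ and mean squared norm $E(|h|^2|\Delta_t(x)|)$. In particular $|Ew_n(x)|\le|s|\,Eq_t(x)$. Adding the variance and the squared mean, and using (2.8), we get

$$
E\|w_n\|_G^2\le\int E\big(|h|^2|\Delta_t(x)|\big)\,dG(x)+|s|^2\|Eq_t\|_G^2\to0 .
$$

Now $r_n(x,s)=w_n(x)+w_n(-x)$, and $G$ is symmetric. Hence $\|r_n(\cdot,s)\|_G\to_p0$ for each fixed $s$, the case $s=0$ being trivial.

Next fix $b,\delta>0$ and a set $S$ as in Lemma A.1. By (2.9), the lemma applies for $G$-almost every $x$, with $m=V_n(x,\cdot)$, $B=2\Gamma(x)$ and this same $S$. Bounding the maximum by a sum and taking norms gives

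$$
R_n(b)\le3\sum_{a\in S}\|r_n(\cdot,a)\|_G+18\delta\|\Gamma\|_G .
$$

The finite sum tends to zero in probability, and $\delta$ is arbitrary. □

**Proof of Lemma 2.1.** Let $\tau:=|t|$, $g_u(x):=|h|^2\kappa_Z(x+u|h|)$ and $\bar g_\tau:=(2\tau)^{-1}\int_{-\tau}^\tau g_u\,du$. Since $|t'h|\le\tau|h|$,

$$
|h|\,|\Delta_t(x)|\le|h|\big[K_Z(x+\tau|h|)-K_Z(x-\tau|h|)\big]=2\tau\bar g_\tau(x). \tag{A.1}
$$

Multiply by $|h|$ and integrate. By (2.4) with $j=3$ the result is $O(\tau)$, which proves the first limit in (2.8).

Suppose (2.7a) holds. Then $q_t\to0$ and $\bar g_\tau\to g_0$ almost everywhere, and $q_t\le2\bar g_\tau+g_0$ by (A.1). Jensen's inequality and (2.5) give

$$
\limsup_{\tau\to0}\int E\bar g_\tau^2\,dG\le J:=\int Eg_0^2\,dG<\infty .
$$

As in Pratt (1960), apply Fatou's lemma to $8\bar g_\tau^2+2g_0^2-q_t^2\ge0$. This yields $10J\le10J-\limsup_{t\to0}\int Eq_t^2\,dG$. Hence $\|Eq_t\|_G^2\le\int Eq_t^2\,dG\to0$.

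Suppose instead that (2.7b) holds. Writing $\Delta_t$ as an integral of $\kappa_Z$ gives

$$
q_t(x)\le\frac{|h|^2}{\tau}\int_{-\tau}^\tau\big|\kappa_Z(x+u|h|)-\kappa_Z(x)\big|\,du .
$$

By the Cauchy-Schwarz inequality, $\|Eq_t\|_G^2$ is at most $2E|h|^2$ times the expression under the limit in (2.7b). It therefore tends to zero. □
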